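# The minimax rate for the distance between two Gaussian graphs in high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** When networks are estimated in two groups, one wants to know how large their difference is. A natural measure is the squared Frobenius distance between the nodewise regression coefficients. We determine how accurately it can be estimated from $n$ observations per group on $p\ge n$ nodes. We consider Gaussian graphs of capped-$\ell_1$ degree at most $s\le\sqrt n$ whose covariance and precision matrices have bounded absolute row sums. The minimax error is
$$\frac pn+\frac{p\,\min(s^{4/3},\sqrt p)}{n^{3/2}},$$
up to logarithmic factors in the second term. The same rate holds for partial correlations, for precision matrices and for the Kullback–Leibler divergence. When $p$ is polynomially larger than $n$, confidence intervals of length $O(p/n)$ therefore exist up to sparsity $n^{3/8+o(1)}$ and no further, although single edges allow efficient inference up to $n^{1/2-o(1)}$. The main step is a new estimator of the weighted triangle count of a sparse matrix observed in noise.

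**Keywords and phrases:** graph comparison, functional estimation, minimax rate, high-dimensional inference.

## 1. Introduction

Studies of brain connectivity or of symptom networks often compare patients with controls. The two population networks will rarely be identical. The scientific question is then how far apart they are, and whether the distance is large enough to matter.

Waldorp (n.d.) measures this distance by $d_{12}=\|B_1-B_2\|_F^2$, where $B_g$ holds the nodewise regression coefficients of group $g$. He estimates it with the desparsified lasso and proposes a test, assuming degrees of order $o(n^{1/3}/\log p)$. In his simulation with $n<p$, the average estimate is more than twice the true distance. This raises two questions. How accurately can $d_{12}$ be estimated by any method? And how much sparsity does that take?

Neighbouring problems are well understood. A single edge weight can be estimated efficiently when the sparsity is $o(\sqrt n/\log p)$ (Ren et al., 2015). Exact equality of two precision matrices is the same as equality of the covariance matrices, which can be tested without sparsity (Schott, 2007; Li and Chen, 2012). Xia, Cai and Cai (2015) test for differences edge by edge. Optimal estimation has been studied for quadratic functionals of a sparse covariance matrix (Fan, Rigollet and Wang, 2015) and for the log-determinant without sparsity (Cai, Liang and Zhou, 2015). The distance $d_{12}$ involves all edges at once and is not a polynomial in the covariance matrices. To our knowledge its minimax rate has not been determined.

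Here we find the rate, up to logarithmic factors, over the whole range of sparsity for models with bounded row sums. The critical sparsity is $n^{3/8}$, strictly between Waldorp's cube root and the square root for single edges. The obstruction comes from triangles of weak edges inside groups of nodes that cannot be located.

We expand the distance around a pilot estimate and estimate the terms from independent subsamples, as is usual for smooth functionals (Nemirovski, 2000; Robins et al., 2008). The difficulty is the cubic term. Its unbiased estimator, a cycle statistic like those of Kong and Valiant (2017), is too noisy when $p$ is large. Our treatment borrows four ideas:

- minimum distance estimation (Yatracos, 1985);
- random sparsification as a short description of singular vectors (Achlioptas and McSherry, 2007; Cai and Wu, 2020);
- the low complexity of the gradient of a triangle count (Chatterjee and Dembo, 2016);
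- coordinated sampling for inner products (see Daliri et al., 2024).

The lower bound uses the triangle bias of random Gram matrices, familiar from Bubeck et al. (2016).

## 2. Undirected graphical models

For a matrix $A$ we write $\|A\|_{op}$, $\|A\|_F$ and $\|A\|_{S_k}$ for the operator, Frobenius and Schatten norms. The largest absolute entry is $\|A\|_\infty$, and the largest absolute row or column sum is $\|A\|_L$. The norm $\|\cdot\|_L$ is submultiplicative, and for $p\times p$ matrices
$$\|A\|_{op}\le\|A\|_L,\qquad \|RAR'\|_\infty\le\|R\|_L\|A\|_\infty\|R'\|_L,\qquad \|A\|_F^2\le p\|A\|_\infty\|A\|_L .$$
We put $\langle A,A'\rangle=\operatorname{tr}(A^{\mathsf T}A')$. The product $A\circ A'$, the absolute value $|A|$ and inequalities between matrices are entrywise.

Group $g\in\{1,2\}$ has covariance matrix $\Sigma_g$ and precision matrix $\Theta_g=\Sigma_g^{-1}$. Its graph has an edge $(i,j)$ when $\Theta_{g,ij}\ne0$. For $i\neq j$, the nodewise regression coefficients are $B_{g,ij}=-\Theta_{g,ij}/\Theta_{g,ii}$ and the partial correlations are $\Psi_{g,ij}=-\Theta_{g,ij}/(\Theta_{g,ii}\Theta_{g,jj})^{1/2}$. Both matrices have zero diagonal. From now on $d_{12}$ denotes any one of
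$$\|B_1-B_2\|_F^2,\qquad \|\Psi_1-\Psi_2\|_F^2,\qquad \|\Theta_1-\Theta_2\|_F^2,\qquad \tfrac12\{\operatorname{tr}(\Theta_2\Sigma_1)-p-\log\det(\Theta_2\Sigma_1)\}. \tag{1}$$

**Assumption 1 (True model)** The groups are independent, and group $g$ consists of $n$ independent draws from $N_p(0,\Sigma_g)$. For a fixed $\gamma\ge1$ we have $n\le p\le n^\gamma$.

**Assumption 2 (Row sums)** For a fixed $M\ge2$ we have $\|\Sigma_g\|_L\le M$ and $\|\Theta_g\|_L\le M$.

Conditions of this type are common (e.g., Ravikumar et al., 2011). They put all eigenvalues in $[1/M,M]$. The distances in (1) are then at most of order $p$, and can be that large.

**Assumption 3 (Sparsity)** With $\lambda=\sqrt{\log p/n}$ and $1\le s\le\sqrt n$,
$$\max_i\sum_{j\ne i}\min(1,|\Theta_{g,ij}|/\lambda)\le s .$$

This is the capped-$\ell_1$ sparsity used by Ren et al. (2015). It holds for every graph of degree at most $s$, and it counts weak edges fractionally. For $s=\sqrt n$ and large $n$ it follows from Assumption 2, so larger $s$ adds nothing. We write $\mathcal G(s)$ for the set of precision matrices that satisfy Assumptions 2 and 3.

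Constants $c,C>0$ depend at most on $M$ and $\gamma$, and $n$ is larger than such a constant. We write $a\lesssim b$ for $a\le C(\log p)^C\,b$, so **the symbol $\lesssim$ hides logarithmic factors**.

## 3. Estimation of the distance between graphs

Put
$$\rho=\frac{p\,\min(s^{4/3},\sqrt p)}{n^{3/2}} .$$

**Theorem 1** Suppose Assumptions 1–3 hold. For each distance in (1),
$$c\Big(\frac pn+\rho\Big)\ \le\ \inf_{\hat d}\ \sup_{\Theta_1,\Theta_2\in\mathcal G(s)}\mathbb E|\hat d-d_{12}|\ \le\ C\Big(\frac pn+(\log p)^C\rho\Big). \tag{2}$$
The lower bound holds even if $\Theta_2=I$ is known.

A proof is given in Section 5. Under Assumptions 1 and 2 alone, with $p\ge n^{4/3}$, the theorem says that the distance per node $d_{12}/p$ has minimax rate $n^{-5/6}$, up to logarithms.

To see what is needed, expand $d_{12}$ around a pilot estimate of the covariance matrices with error $D$. The linear and quadratic terms can be estimated without bias, with standard deviation $O(p/n)$. The cubic term is at most $C\|D\|_{op}\|D\|_F^2\lesssim ps^2/n^{3/2}$, so it can be ignored up to $s\approx n^{1/4}$. For the pilot constructed below it is also at most $C\|D\|_F\|D\|_{S_4}^2\lesssim p(s/n)^{3/2}$, which reaches $s\approx n^{1/3}$. To go further we estimate the cubic term.

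### 3.1. Estimating a weighted triangle count

Let
$$\mathcal A=\{A\in\mathbb R^{p\times p}:\|A\|_\infty\le1,\ \|A\|_L\le s\}.$$
A *noisy copy* of $A\in\mathcal A$ is a matrix $Y=A+Z$ with $\mathbb EZ=0$ such that, for every fixed $P$ and $x\ge1$,
$$\mathbb V\langle Z,P\rangle\le\|P\|_F^2,\qquad \mathbb P\Big[|\langle Z,P\rangle|>\sqrt x\|P\|_F+\frac xs\|P\|_{op}\Big]\le2e^{-x},\qquad \mathbb P[\|Z\|_\infty>1]\le p^{-5}. \tag{3}$$
The entries of $Z$ may be dependent.

**Theorem 2** Let $1\le s\le\sqrt p$, with $p$ sufficiently large. There is an estimator $\hat T$, based on $O(\log^3p)$ mutually independent noisy copies of $A_1,A_2,A_3\in\mathcal A$, such that for an event $\Omega$ of probability at least $1-p^{-4}$,
$$\mathbb E\big[\,|\hat T-\operatorname{tr}(A_1A_2A_3)|\,1_\Omega\big]\lesssim p\,\min(s^{4/3},\sqrt p).$$

The estimator first finds a small set of positions where the squared entries are detectably concentrated. It then removes the detectable part of the remaining signed entries. Triangles that use either part can be estimated with small variance. The heart of the proof, in Section 5.2, is that what remains has triangle count $\lesssim ps^{4/3}$.

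## 4. Comparing graphs

To decide whether two graphs differ by more than a tolerance $t\geq 0$, we test
$$H_0:d_{12}\le t\quad\text{vs}\quad H_a:d_{12}>t+\delta .$$
Let $\hat d$ be the estimator constructed for Theorem 1, and let $\bar r$ be the right-hand side of (2).

**Corollary 3** Suppose Assumptions 1–3 hold.

(a) The interval $\hat d\pm\bar r/\alpha$ has coverage at least $1-\alpha$ on $\mathcal G(s)^2$. For every $t$, rejecting when it lies above $t$ gives level $\alpha$, and power at least $1-\alpha$ for $\delta=2\bar r/\alpha$.

(b) Every interval with coverage at least $0.95$ on $\mathcal G(s)^2$ has worst-case expected length at least $c(p/n+\rho)$. For some $t$, and $\delta=c(p/n+\rho)$, the two worst-case error probabilities of every test sum to at least $4/5$.

In particular, let $p\ge n^{1+\epsilon}$ and $s=n^\beta$ for fixed $\epsilon>0$ and $\beta$. Uniformly valid intervals of length $O(p/n)$ exist if $\beta<3/8$ and do not exist if $\beta>3/8$. For $3/8<\beta<1/2$, each edge can still be estimated efficiently, while the distance between the graphs has become polynomially harder.

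## 5. Proofs

Besides Bernstein's inequality and Hölder's inequality for Schatten norms, we use three standard facts.

**(F1)** Let $S$ be the sample second moment matrix of $n'$ draws from $N_p(0,\Sigma)$, where $\|\Sigma\|_{op}\le M$. For fixed $G$ and $x\geq 1$ we have $\mathbb V\langle S,G\rangle\le2M^2\|G\|_F^2/n'$. With probability at least $1-2e^{-x}$,
$$|\langle S-\Sigma,G\rangle|\le C\big(\|G\|_F\sqrt{x/n'}+\|G\|_{op}\,x/n'\big)$$
(Laurent and Massart, 2000).

**(F2)** Let a $p\times p$ matrix have independent centred entries bounded by $b$, with variances summing to at most $\sigma^2$ in each row and column. Its operator norm is at most $C(\sigma+b)\log p$ with probability at least $3/4$ (Tropp, 2012).

**(F3)** For large $m$ and $r\le\sqrt m$, an $m\times r$ matrix of independent uniform signs has all singular values in $[\sqrt m/2,2\sqrt m]$ with probability at least $1-2e^{-cm}$ (Vershynin, 2012, Theorem 5.39).

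We also use that the point $P$ of smallest Frobenius norm in a compact convex set satisfies
$$\langle X,P\rangle\ge\|P\|_F^2\quad\text{for every $X$ in the set.} \tag{4}$$
Each estimation step uses fresh data and is analysed conditionally on the earlier steps. Selections are made from compact sets and can be taken measurable. If the constraints of a step cannot be met, its output is arbitrary.

### 5.1. Removing detectable structure

For a set $H$ of positions, $A_{\setminus H}$ denotes $A$ with the entries in $H$ set to zero. Put $\kappa=16$.

**Lemma 4** Let $A\in\mathcal A$, let $H$ be known, and let $W$ be either $A_{\setminus H}$ or $(A\circ A)_{\setminus H}$. Let $\mathcal C\subset\mathcal A$ be a known compact set containing $W$. Let $\mathcal T_j$ be at most $p$ finite families of matrices, with $\log|\mathcal T_j|\le z_j$ and $z_j\ge p$. From two noisy copies of $A$ one can construct $\hat W\in\mathcal C$ such that, with probability at least $1-2p^{-5}$,
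$$|\langle W-\hat W,\Gamma\rangle|\le\kappa\sqrt{z_j}\,\|\Gamma\|_F\quad\text{for all $j$ and }\Gamma\in\mathcal T_j .$$

**Proof** Let $\tilde W=Y_{\setminus H}$ or $(Y\circ Y')_{\setminus H}$, respectively. In the second case
$$\langle\tilde W-W,P\rangle=\langle Z,P_{\setminus H}\circ Y'\rangle+\langle Z',P_{\setminus H}\circ A\rangle .$$
Discard the event $\|Y'\|_\infty>2$, which has probability at most $p^{-5}$. Apply (3) with $x=4z_j$, conditionally on $Y'$ for the first term. In both cases a fixed $P\in2\mathcal A$ satisfies
$$|\langle\tilde W-W,P\rangle|\le6\sqrt{z_j}\|P\|_F+24z_j \tag{5}$$
outside a further event of probability $4e^{-4z_j}$.

For each nonzero $\Gamma\in\pm\mathcal T_j$, let $P_{j,\Gamma}$ be the point of smallest norm in
$$\{P\in2\mathcal A:\langle P,\Gamma\rangle\ge\kappa\sqrt{z_j}\|\Gamma\|_F\},$$
if this set is nonempty. Then $\|P_{j,\Gamma}\|_F\ge\kappa\sqrt{z_j}$. By a union bound, (5) holds for all these points with the stated probability. Choose $\hat W\in\mathcal C$ that satisfies the same inequalities in place of $W$.

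Suppose $W-\hat W$, which lies in $2\mathcal A$, belonged to one of these sets. By (4), the corresponding point would satisfy $\|P\|_F^2\le12\sqrt{z_j}\|P\|_F+48z_j$. This gives $\|P\|_F<16\sqrt{z_j}$, a contradiction. □

We now fix some test matrices. For $0\le j\le J=\lceil\log_2p\rceil$, consider all integer $p\times p$ matrices whose absolute entries sum to at most $2^{j+1}p$. Fix a singular value decomposition of each, with singular vectors $a_i,b_i$ in decreasing order of singular value. Let $\mathcal S_j$ consist of all the resulting matrices $\sum_{i\le k}a_ib_i^{\mathsf T}$, $1\le k\le p$. Then $|\mathcal S_j|\le p(2p^2+1)^{2^{j+1}p}$, so $\log|\mathcal S_j|\le x_j:=C2^jp\log p$. For any $W$ and any $V\ge0$ define
$$\phi(W)=\max_{j,\ \Gamma\in\mathcal S_j}\frac{|\langle W,\Gamma\rangle|}{\sqrt{x_j}\|\Gamma\|_F},\qquad \phi_+(V)=\max_{j,\ \Gamma\in\mathcal S_j}\frac{\langle V,|\Gamma|\rangle}{\sqrt{x_j}\|\Gamma\|_F}.$$
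If $|W|\le V$, then $\phi(W)\le\phi_+(V)$.

**Lemma 5** If $\|W\|_L\le v\le p$, then $\|W\|_{S_4}^4\lesssim(1+\phi(W)^2)\,pv^2$.

**Proof** Fix $j$ and put $h=2^j$. Round each entry of $W$, independently and without bias, to an adjacent multiple of $v/h$. The result $\tilde W$ has $\mathbb E|\tilde W_{ik}|=|W_{ik}|$ and $\mathbb V\tilde W_{ik}\le|W_{ik}|v/h$. By Markov's inequality and (F2), some realisation satisfies
$$\frac hv\sum_{i,k}|\tilde W_{ik}|\le2ph,\qquad\|\tilde W-W\|_{op}\le\delta_j:=Cv2^{-j/2}\log p .$$

Suppose $k\ge1$ singular values of $W$ are at least $3\delta_j$. Take $\Gamma\in\mathcal S_j$ formed from the first $k$ singular pairs of $h\tilde W/v$. By Weyl's inequality, $\langle W,\Gamma\rangle\ge3k\delta_j-2k\delta_j=k\delta_j$. Since $\|\Gamma\|_F=\sqrt k$, we get $k\le\phi(W)^2x_j/\delta_j^2$.

The singular values in $[3\delta_j,3\delta_{j-1})$ thus contribute at most $C\phi(W)^2x_j\delta_j^2\lesssim\phi(W)^2pv^2$ to $\|W\|_{S_4}^4$. None reaches $3\delta_0>v$. Those below $3\delta_J$ contribute $\lesssim v^4/p\le pv^2$. □

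**Lemma 6** From $O(\log^3p)$ noisy copies of $A\in\mathcal A$ one can construct a set $H$ such that, with probability at least $1-Cp^{-5}\log^3p$,
$$|H|\lesssim ps^2,\qquad\phi_+\big((A\circ A)_{\setminus H}\big)\le K_0,$$
where $K_0\lesssim1$ is deterministic.

**Proof** Write $V(F)=\sum_{(i,k)\in F}A_{ik}^2$. The total mass is at most $ps$. Fix $j$ and a power of two $1\le b\le2p^2$. Let $\mathcal F_0$ consist of the level sets $\{|\Gamma|>t\}$, with $\Gamma\in\mathcal S_j$ and $t\ge0$, that have at most $b$ elements. Let $\mathcal F_l$ consist of the unions of $2^l$ members of $\mathcal F_0$. Then $\log|\mathcal F_l|\le2^{l+1}x_j$. Put
$$u=\kappa\sqrt{2x_jb},\qquad\mu_l(H)=\max_{F\in\mathcal F_l}V(F\setminus H),\qquad l_0=\lceil\log_2(ps)\rceil .$$

Start from $H=\emptyset$ and run through $l=l_0-1,\dots,0$. In round $l$, Lemma 4 estimates all $V(F\setminus H)$, $F\in\mathcal F_l$, to within $2^lu$. Let $\hat F$ have the largest estimate. Update $H$ to $H'=H\cup\hat F$ if this estimate is at least $2^{l+1}u$, and to $H'=H$ otherwise.

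If nothing is added, then $\mu_l(H')\le3\cdot2^lu$. If $\hat F$ is added, then
$$V(\hat F\setminus H)\ge\mu_l(H)-2^{l+1}u\ge\mu_l(H')-2^{l+1}u .$$
Also $\mu_l(H')+V(\hat F\setminus H)\le\mu_{l+1}(H)$, because $F\cup\hat F\in\mathcal F_{l+1}$ for $F\in\mathcal F_l$. So in both cases
$$2^{-l}\mu_l(H')\le2^{-l-1}\mu_{l+1}(H)+3u .$$
The final set therefore has $\mu_0(H)\le1+3l_0u\lesssim\sqrt{x_jb}$.

A set added in round $l$ has at most $2^lb$ elements and removes mass at least $2^lu$. Hence $|H|\le psb/u$, and $H$ is empty unless $u\le ps$. In that case $b/u=u/(2\kappa^2x_j)\le s$. Thus $|H|\le ps^2$.

Now let $H$ be the union of these sets over all $(j,b)$. Every level set $F$ of every $\Gamma\in\mathcal S_j$ has $V(F\setminus H)\lesssim\sqrt{x_j|F|}$. Let $g_1\ge g_2\ge\cdots$ be the entries of $|\Gamma|$. Integration over the levels and the Cauchy–Schwarz inequality give
$$\langle(A\circ A)_{\setminus H},|\Gamma|\rangle\lesssim\sqrt{x_j}\sum_{k\le p^2}g_k\big(\sqrt k-\sqrt{k-1}\big)\lesssim\sqrt{x_j}\,\|\Gamma\|_F .\qquad\square$$

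### 5.2. The triangle count of the remainder

Define
$$\mathcal K_0=\{X\in2\mathcal A:\ \phi(X)\le\kappa,\ \ \phi_+(X\circ X)\le4K_0\}.$$
This set is compact and invariant under $X\mapsto-X$. It is convex, because $\phi_+(X\circ X)$ is a maximum of convex quadratic functions. Products of its members have short approximate descriptions.

**Lemma 7** For each $h\ge1$ there is a family $\mathcal U_h$ of matrices, with $\log|\mathcal U_h|\le Cph\log p$, that has the following property. Let $0<v\le p$, and let $X,X'\in\mathcal K_0$ have squared Frobenius norms at most $pv$. Then some $\Gamma\in\mathcal U_h$ satisfies
$$|\langle G,XX'-\Gamma\rangle|\lesssim ps^{4/3}\sqrt{v/h}+ps^2/h+1 \tag{6}$$
for all $G\in2\mathcal A$ with $\|G\|_F^2\le pv$.

**Proof** Round the entries of $X$ and $X'$ towards zero to multiples of $p^{-5}$. This changes $\langle G,XX'\rangle$ by at most $1$. It preserves membership of $2\mathcal A$, the Frobenius bounds and the bounds on $\phi_+$, which are all that we use.

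*Step 1: absolute values.* We claim that
$$\big\||X|\big\|_{S_4}+\big\||X'|\big\|_{S_4}\lesssim p^{1/4}s^{2/3}. \tag{7}$$
The part of $|X|$ with entries at most $s^{-1/3}$ has operator norm at most $2s$ and squared Frobenius norm at most $2ps^{2/3}$. The fourth power of its $S_4$ norm is thus at most $8ps^{8/3}$.

For $a=2^ls^{-1/3}<2$, $l\ge0$, let $X_a$ be the part of $|X|$ with entries in $(a,2a]$. Then $aX_a\le X\circ X$ and $\|aX_a\|_L\le2sa$. Lemma 5 applied to $aX_a$ gives $\|X_a\|_{S_4}^4\lesssim ps^2/a^2\le ps^{8/3}$. Summing over the $O(\log p)$ parts, and doing the same for $X'$, proves (7).

*Step 2: sampling.* Let $e_i$ be the sum of the squared norms of row $i$ and column $i$ of both $X$ and $X'$. Put $w_i=1+\lceil e_i/v\rceil$, so that $\sum_iw_i\le6p$. Let $\pi_k(y)=\min(1,hw_k|y|/s)$, and draw $\omega_1,\dots,\omega_p$ independently and uniformly from $(0,1)$. Record $X_{ik}$ if $\omega_k\le\pi_k(X_{ik})$, and record $X'_{kj}$ if $\omega_k\le\pi_k(X'_{kj})$. Define
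$$\Gamma_{ij}=\sum_{k:\ X_{ik},\,X'_{kj}\text{ recorded}}\frac{X_{ik}X'_{kj}}{\min\{\pi_k(X_{ik}),\pi_k(X'_{kj})\}} .$$
Then $\mathbb E\Gamma=XX'$. For fixed $(i,j)$ the terms for different $k$ are independent. A term that is not deterministic is bounded by $s\max(|X_{ik}|,|X'_{kj}|)/(hw_k)\le2s/h$. Hence
$$\sigma_{ij}^2:=\mathbb V\Gamma_{ij}\le\frac sh\sum_k\frac{X_{ik}^2|X'_{kj}|+|X_{ik}|X_{kj}'^2}{w_k}.$$
The expected number of recorded entries is at most $24ph$. By Markov's and Bernstein's inequalities, some realisation records at most $48ph$ entries and has
$$|\Gamma_{ij}-(XX')_{ij}|\lesssim\sigma_{ij}+s/h\quad\text{for all }i,j. \tag{8}$$
This $\Gamma$ is determined by the integers $w_i\le6p$ and by the positions and values of the recorded entries. There are at most $\exp(Cph\log p)$ such descriptions. They define $\mathcal U_h$.

*Step 3: the error.* Put $V_{ik}=X_{ik}^2/(w_iw_k)$, and define $V'$ from $X'$ in the same way. Then $0\le V\le X\circ X$ and $\|V\|_L\le v$. Lemma 5 gives $\|V\|_{S_4}\lesssim p^{1/4}\sqrt v$, and likewise for $V'$. By (7), the matrix $Q=V|X'|+|X|V'$ has $\|Q\|_F\lesssim\sqrt{pv}\,s^{2/3}$.

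Since $\sigma_{ij}^2\le(s/h)(w_i+w_j)Q_{ij}$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_{i,j}|G_{ij}|\sigma_{ij}\Big)^2\le\Big(\sum_{i,j}|G_{ij}|(w_i+w_j)\Big)\frac sh\langle|G|,Q\rangle\lesssim ps\cdot\frac sh\cdot pv\,s^{2/3}=p^2s^{8/3}\frac vh .$$
Together with (8) and $\sum_{i,j}|G_{ij}|\le2ps$, this proves (6). □

We now shrink $\mathcal K_0$ by further linear constraints. Let $h_t=2^ts^{2/3}$ for $0\le t\le t_0$, where $t_0$ is the first index with $h_{t_0}\ge s$. Let $y_t=C_1ph_t\log p$.

Given $\mathcal K_{t-1}$, let $\mathcal P_t$ consist of the points of smallest norm in those of the sets
$$\{X\in\mathcal K_{t-1}:\operatorname{tr}(X\Gamma)\ge z\},\qquad\Gamma\in\mathcal U_{h_t},\quad z\in\mathbb Z,\quad|z|\le p^5, \tag{9}$$
that are nonempty. For a large absolute constant $C_1$ we have $\log|\mathcal P_t|\le y_t$. Put
$$\mathcal K_t=\{X\in\mathcal K_{t-1}:|\langle X,P\rangle|\le\kappa\sqrt{y_t}\,\|P\|_F\text{ for all }P\in\mathcal P_t\}.$$
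All these sets are compact, convex and invariant under $X\mapsto-X$. They depend only on $p$ and $s$.

**Lemma 8** If $X_1,X_2,X_3\in\mathcal K_{t_0}$, then $|\operatorname{tr}(X_1X_2X_3)|\lesssim ps^{4/3}$.

**Proof** Put $v_t=2\kappa^2y_t/p$. Then $v_{t-1}=v_t/2$, $v_t/h_t\lesssim1$ and $v_t\le p$. Say that $X$ is *at level $t$* if $X\in\mathcal K_t$ and $\|X\|_F^2\le pv_t$. The given matrices are at level $t_0$, since $\|X_k\|_F^2\le4ps$. We show that a triple at level $t\ge1$ can be replaced by one at level $t-1$, with a decrease in the trace that is $\lesssim ps^{4/3}$.

Take $\Gamma\in\mathcal U_{h_t}$ from Lemma 7 for the product $X_2X_3$, with $v=v_t$. The right-hand side of (6) is then $\lesssim ps^{4/3}$. Put $z=\lfloor\operatorname{tr}(X_1\Gamma)\rfloor$. We have $|z|\le p^5$, by (6) and $|\operatorname{tr}(X_1X_2X_3)|\le 8ps^3$. The set (9) contains $X_1$. Let $P\in\mathcal P_t$ be its point of smallest norm. By (4) and the definition of $\mathcal K_t$,
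$$\|P\|_F^2\le\langle X_1,P\rangle\le\kappa\sqrt{y_t}\,\|P\|_F .$$
So $\|P\|_F^2\le\kappa^2y_t=pv_{t-1}$, and $P$ is at level $t-1$. Also $\operatorname{tr}(P\Gamma)\ge\operatorname{tr}(X_1\Gamma)-1$. Applying (6) to $G=X_1^{\mathsf T}$ and to $G=P^{\mathsf T}$ gives
$$\operatorname{tr}(X_1X_2X_3)-\operatorname{tr}(PX_2X_3)\lesssim ps^{4/3}.$$

Replace $X_1$ by $P$. Then treat $X_2$ and $X_3$ in turn in the same way, each time using the product of the other two current matrices in cyclic order.

After $3t_0=O(\log p)$ replacements we have a triple at level $0$. By Hölder's inequality and Lemma 5, its trace is at most
$$\|X_1\|_F\|X_2\|_{S_4}\|X_3\|_{S_4}\lesssim(ps^{2/3})^{1/2}(ps^2)^{1/2}=ps^{4/3}.$$
This bounds the original trace from above. Starting from $-X_1$ bounds it from below. □

**Proof (Theorem 2)** Consider independent centred matrices whose covariance operators are at most the identity. A multilinear form in them has second moment at most the sum of its squared coefficients, because the tensor product of the covariance operators is also at most the identity.

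Apply this to the trace of a product of three independent matrices with means in $2\mathcal A$ and such centred parts. The terms with one, two and three centred factors have second moments at most
$$16ps^3,\qquad4p^2s,\qquad p^3, \tag{10}$$
respectively. If one centred factor vanishes outside a set $H$, the last bound improves to $p|H|$.

If $\sqrt p\le s^{4/3}$, take $\hat T=\operatorname{tr}(Y_1Y_2Y_3)$, where $Y_k$ is a noisy copy of $A_k$. It is unbiased, with standard deviation at most $Cp^{3/2}$.

Otherwise, obtain $H_k$ from Lemma 6 for each $k$. Apply Lemma 4 to $W_k=(A_k)_{\setminus H_k}$, with the families $\mathcal S_j$ and $\mathcal P_t$ and with $\mathcal C=\{W\in\mathcal A:\phi_+(W\circ W)\le K_0\}$. Let $\Omega$ be the event that all these steps succeed, and put $X_k=W_k-\hat W_k$. Since
$$X_k\circ X_k\le2W_k\circ W_k+2\hat W_k\circ\hat W_k,$$
we have $X_k\in\mathcal K_{t_0}$ on $\Omega$. With fresh copies $Y_k$, define
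$$\tilde Y_k=(Y_k)_{\setminus H_k}-\hat W_k,\qquad\hat T=\operatorname{tr}(Y_1Y_2Y_3)-\operatorname{tr}(\tilde Y_1\tilde Y_2\tilde Y_3).$$
The conditional bias is $-\operatorname{tr}(X_1X_2X_3)$, which Lemma 8 bounds. With $G_k=Y_k-\tilde Y_k$,
$$\hat T=\operatorname{tr}(G_1Y_2Y_3)+\operatorname{tr}(\tilde Y_1G_2Y_3)+\operatorname{tr}(\tilde Y_1\tilde Y_2G_3).$$
The centred part of $G_k$ vanishes outside $H_k$, and $|H_k|\lesssim ps^2$. By (10), the conditional standard deviation of $\hat T$ is $\lesssim ps$. □

### 5.3. The upper bound

**Proof (Theorem 1, upper bound)** Split each sample into two large parts of size $\lfloor n/4\rfloor$ and $O(\log^3p)$ small parts of size at least $cn/\log^3p$. Put $\nu=\sqrt n/\log^4p$. Let $S$ come from a small part, and let $\|R\|_L\le C$. By (F1) and $s\le\sqrt n$, the matrix $\nu R(S-\Sigma)$ satisfies (3).

*The pilot.* We treat each group separately and drop its index. Choose $\Sigma^*$ closest to $S$ in $\|\cdot\|_\infty$, subject to $\Theta^*=(\Sigma^*)^{-1}\in\mathcal G(s)$. With probability at least $1-p^{-5}$, we have $\|\Sigma-\Sigma^*\|_\infty\le C\log^2p/\sqrt n$. The identity $\Theta^*-\Theta=\Theta(\Sigma-\Sigma^*)\Theta^*$ then gives $\|\Theta-\Theta^*\|_\infty\le\delta:=C\log^2p/\sqrt n$.

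Since $\delta\ge\lambda$, any numbers with $|y-z|\le\delta$ satisfy
$$|y-z|\le\delta\{\min(1,|y|/\lambda)+\min(1,|z|/\lambda)\}.$$
Hence $\|\Theta-\Theta^*\|_L\le3s\delta$ and $\|\Sigma-\Sigma^*\|_L\le3M^2s\delta$. In particular $\nu(\Sigma-\Sigma^*)\in\mathcal A/\log p$.

Apply Lemma 4 to this matrix, with $H=\emptyset$, the families $\mathcal S_j$, and
$$\mathcal C=\{\nu(\Sigma'-\Sigma^*):(\Sigma')^{-1}\in\mathcal G(s)\}\cap(\mathcal A/\log p).$$
We obtain $\Sigma^0$ with inverse in $\mathcal G(s)$. Its error $D=\Sigma-\Sigma^0$ satisfies $\nu D\in2\mathcal A/\log p$ and $\phi(\nu D)\le\kappa$. With Lemma 5, this gives
$$\|D\|_\infty\lesssim n^{-1/2},\qquad\|D\|_F^2\lesssim ps/n,\qquad\|D\|_{S_4}^4\lesssim ps^2/n^2. \tag{11}$$

*The corrections.* Expand $d_{12}$ around $(\Sigma_1^0,\Sigma_2^0)$ by Lemma 10 in the Appendix. By (11) and $s\le\sqrt n\le\sqrt p$, the remainder is $\lesssim ps/n^{3/2}\le\rho$.

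The two large parts give independent unbiased estimates $\hat D,\hat D'$ of $D=(D_1,D_2)$, with covariance operators at most $C/n$. Then $\ell(\hat D)+q(\hat D,\hat D')$ is unbiased for the linear and quadratic terms. The form $q$ has bounded operator norm on a space of dimension at most $2p^2$, and $\|D\|_F^2\le Cp$. The variance is therefore at most
$$C\big(p/n+\|D\|_F^2/n+p^2/n^2\big)\le Cp^2/n^2 .$$

Each cubic term equals $\nu^{-3}\operatorname{tr}(A_1A_2A_3)$, where each $A_k$ has the form $\nu RD_g$ and lies in $\mathcal A$. The unused small parts give independent noisy copies $\nu R(S_g-\Sigma_g^0)$. Theorem 2 estimates the term with error $\lesssim\rho$.

Add these estimates to the distance at the pilot, and truncate the sum to an interval $[0,Cp]$ that contains all possible values of $d_{12}$. The failure events contribute at most $Cp^{-3}$ to the risk. □

### 5.4. The lower bound

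Take $\Theta_2=I$, a block size $m$, and $N=\lfloor p/(2m)\rfloor$. A law $\Pi$ on symmetric $m\times m$ matrices defines a prior as follows. Choose $N$ disjoint $m$-tuples of nodes uniformly at random, place independent draws from $\Pi$ on them, and add $I$ to obtain $\Sigma_1$.

Let $\mathbb P_\Pi$ be the resulting law of the data. Let $\mathbb Q_\Pi$ be the corresponding law with a single block among $p'=p-(N-1)m\ge p/2$ nodes. Changing the law of one block at a time, and conditioning on the positions and values of the other blocks, gives
$$\operatorname{TV}(\mathbb P_\Pi,\mathbb P_{\Pi'})\le N\operatorname{TV}(\mathbb Q_\Pi,\mathbb Q_{\Pi'}). \tag{12}$$
Let $L_D$ be the likelihood ratio of $n$ draws from $N(0,I+D)$ with respect to $N(0,I)$. For $D,D'$ of operator norm at most $1/2$, Gaussian integration gives
$$\mathbb E_I[L_DL_{D'}]=\det(I-DD')^{-n/2}. \tag{13}$$

Now let $m\le n^{2/3}$ be large and $r=\lfloor\sqrt m\rfloor$. Let $U$ be an $m\times r$ matrix of independent uniform signs, with rows $u_i$, conditioned on the event $\mathcal E$ in (F3). Put
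$$\Delta=\varepsilon(UU^{\mathsf T}-rI),\qquad\varepsilon=\frac1{4\sqrt{nm}},$$
and let $\Pi_\pm$ be the law of $\pm\Delta$. The diagonal of $\Delta$ is zero. Since $\|Uu_i\|_2^2\le4mr$,
$$\max_i\sum_j\Delta_{ij}^2\le\frac{\sqrt m}{4n},\qquad\|\Delta\|_L\le\frac{m^{3/4}}{2\sqrt n},\qquad\|\Delta\|_{op}\le\sqrt{\frac mn}. \tag{14}$$

**Lemma 9** There is an absolute constant $\eta>0$ such that $m\le\eta\sqrt p$ implies $\operatorname{TV}(\mathbb P_{\Pi_+},\mathbb P_{\Pi_-})\le1/20$.

**Proof** Two independently placed blocks share exactly $k$ nodes with probability at most $(2m^2/p)^k$. The determinant in (13) depends only on the submatrices on the shared nodes. By exchangeability we may take these to be the leading $k\times k$ submatrices $\Delta_k,\Delta_k'$ of two independent copies of $\Delta$. Bounding the $L^1$ distance of the likelihood ratios by their $L^2$ distance gives
$$\operatorname{TV}(\mathbb Q_{\Pi_+},\mathbb Q_{\Pi_-})^2\le\sum_{k\le m}(2m^2/p)^k|a_k|,$$
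where
$$a_k=\mathbb E\big[\det(I-\Delta_k\Delta_k')^{-n/2}-\det(I+\Delta_k\Delta_k')^{-n/2}\big].$$
For $k\le2$, changing the sign of $u_1$ turns $\Delta_k$ into $-\Delta_k$ and preserves $\mathcal E$. So $a_k=0$. We show that $|a_k|\le C^k/m^2$ for $k\ge3$.

Put
$$\xi=\frac n2\operatorname{tr}(\Delta_k\Delta_k')=\frac1{16m}\sum_{i<j\le k}\langle u_i,u_j\rangle\langle u_i',u_j'\rangle,\qquad\zeta=n\|\Delta_k\Delta_k'\|_F^2 .$$
The power series of $\log\det$ shows that $-\frac n2\log\det(I\mp\Delta_k\Delta_k')$ differs from $\pm\xi$ by at most $\zeta$. Therefore
$$\big|a_k-\mathbb E[2\xi+\xi^3/3]\big|\le C\,\mathbb E\big[(|\xi|^5+\zeta)e^{|\xi|+\zeta}\big]. \tag{15}$$

Write $\mathbb E_*$ for expectation without conditioning on $\mathcal E$. Then $\mathbb E_*\xi=0$. Only triangles contribute to the third moment, and $\mathbb E_*\langle u_1,u_2\rangle\langle u_2,u_3\rangle\langle u_3,u_1\rangle=r$. So
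$$\mathbb E_*\xi^3=\frac{k(k-1)(k-2)r^2}{(16m)^3}\le\frac{k^3}{m^2}.$$
The inequalities of Khintchine and Minkowski, with $\zeta\le n\|\Delta_k\|_F^2\|\Delta_k'\|_F^2$, give
$$(\mathbb E_*\xi^{10})^{1/10}\le\frac{Ck^2}{\sqrt m},\qquad(\mathbb E_*\zeta^2)^{1/2}\le Cn(k^2\varepsilon^2r)^2\le\frac{Ck^4}{m^2}. \tag{16}$$
Conditioning changes (16) by at most a constant factor. By (F3) and Cauchy–Schwarz, it changes $\mathbb E_*[2\xi+\xi^3/3]$ by at most $Ck^6e^{-cm}$.

It remains to bound the exponential in (15). By (14), $\zeta\le km^{3/2}/(4n)\le k$. Let $U_k,U_k'$ consist of the first $k$ rows of $U,U'$. Then
$$2\xi=\frac{\|U_k^{\mathsf T}U_k'\|_F^2-kr^2}{16m}\ge-k .$$
Fix $U\in\mathcal E$, and let $z$ be a vector of $k$ independent uniform signs. Writing the exponential of a squared norm as a Gaussian integral, and using $\cosh y\le e^{y^2/2}$, gives
$$\mathbb E_*\exp\frac{\|U_k^{\mathsf T}z\|_2^2}{16m}\le\det\Big(I-\frac{U_k^{\mathsf T}U_k}{8m}\Big)^{-1/2}\le\exp\frac{kr}{8m}.$$
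Multiplying over the $r$ columns of $U_k'$ yields $\mathbb Ee^{2|\xi|}\le Ce^k$. Cauchy–Schwarz in (15), together with (16), now gives $|a_k|\le C^k/m^2$.

For small $\eta$ the sum over $k\ge3$ is at most $Cm^4/p^3$. By (12), the total variation is at most $Cm/\sqrt p\le C\eta$. □

**Proof (Theorem 1, lower bound, and Corollary 3)** We find two priors on $\mathcal G(s)$ and numbers $t\ge0$ and $\delta\geq c(p/n+\rho)$ with three properties:

- the laws of the data are within $1/20$ in total variation;
- under the first prior, $d_{12}\le t$ with probability at least $19/20$;
- under the second, $d_{12}>t+\delta$ with probability at least $19/20$.

With $\Theta_2=I$, the distance is a sum over the blocks. Let $f(D)$ be the contribution of a block $I+D$, where $D$ has zero diagonal and $\|D\|_{op}\le1/2$. We have $(I+\tau D)^{-1}=I-\tau D+\tau^2D^2+O(\tau^3)$, with diagonal $I+O(\tau^2)$. This identifies the Taylor coefficients of $f$ up to order three. With the derivative bound (18) in the Appendix,
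$$f(D)=b_2\operatorname{tr}D^2-b_3\operatorname{tr}D^3+O(\|D\|_{S_4}^4),\qquad0\le f(D)\le C\|D\|_F^2. \tag{17}$$
Here $(b_2,b_3)=(1,2)$ for the first three distances in (1), and $(1/4,1/6)$ for the last.

*The case $\rho\ge C_2p/n$, for a large constant $C_2$.* Then $p\ge C_2^2n$, and $m=\lfloor\min(s^{4/3},\eta\sqrt p)\rfloor$ is large and at most $n^{2/3}$. Use the priors given by $\Pi_+$ and $\Pi_-$. By (14), $\|\Sigma_1-I\|_L\le s/(2\sqrt n)\le1/2$. The Neumann series gives $\|\Theta_1-I\|_L\le s/\sqrt n$, so $\Theta_1\in\mathcal G(s)$.

The matrix $\Delta$ has $r$ eigenvalues in $[\varepsilon m/5,4\varepsilon m]$, and the others equal $-\varepsilon r$. Hence $\operatorname{tr}\Delta^3\ge c\varepsilon^3rm^3$ and $\|\Delta\|_{S_4}^4\le C\varepsilon^4rm^4$. Since $\varepsilon m\le n^{-1/6}$, (17) gives
$$f(-\Delta)-f(\Delta)\ge cm^2/n^{3/2}.$$
The two prior means of $d_{12}$ thus differ by at least $cpm/n^{3/2}\ge c\rho$. By (14) and (17), each prior standard deviation is at most $C\sqrt N\,m^{3/2}/n\le C\sqrt p\,m/n$. The ratio of the gap to the standard deviation is at least $c\sqrt{p/n}\ge cC_2$. Chebyshev's inequality and Lemma 9 give the three properties.

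*The case $\rho<C_2p/n$.* Take $m=2$. Compare the zero block with the block whose off-diagonal entry is $\pm\theta$, with a uniform random sign and $\theta=\eta'/\sqrt n$. These graphs have degree at most one and lie in $\mathcal G(s)$. By (13), the chi-square divergence for one block is
$$\binom{p'}2^{-1}\Big\{\tfrac12(1-\theta^2)^{-n}+\tfrac12(1+\theta^2)^{-n}-1\Big\}\le\frac{C\eta'^4}{p^2}.$$
By (12), the total variation is at most $1/20$ for a small constant $\eta'$. Under the first prior $d_{12}=0$. Under the second, (17) gives $d_{12}\ge cp/n$.

*Conclusion.* The three properties imply that the worst-case errors of any test of $d_{12}\le t$ against $d_{12}>t+\delta$ sum to at least $17/20$. Applying this to the test $1\{\hat d>t+\delta/2\}$ gives the lower bound in (2).

Under the first prior, an interval with coverage $0.95$ contains a point at most $t$ with probability at least $0.9$. It contains a point above $t+\delta$ with probability at least $0.85$. So its expected length is at least $3\delta/4$. This proves part (b) of Corollary 3. Part (a) follows from (2) and Markov's inequality. □

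## 6. Discussion

The distance between two Gaussian graphs has its own sparsity threshold. Below $n^{3/8}$, up to logarithms, it can be estimated at the same rate as for graphs of degree one. Above it, when $p$ is polynomially larger than $n$, hidden blocks of weak edges can shift the distance by much more than $p/n$ while hardly changing the distribution of the data.

The result has three limitations. First, the estimator needs $s$ and $M$ and searches over exponentially large families. It shows what is statistically possible, and we do not know whether a polynomial-time method can match it. Second, the lower bound applies also when Assumption 2 is relaxed to bounded eigenvalues, but our upper bound uses the row sums. Third, the threshold is sharp for capped-$\ell_1$ sparsity. If instead the exact degree is at most $s$, the upper bound still holds, but our least favourable graphs have degree about $s^{4/3}$. For that smaller class the proofs place the threshold between $n^{3/8}$ and $n^{1/2}$.

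## Appendix

### Expansion of the distances

Norms of a pair $D=(D_1,D_2)$ are those of the block diagonal matrix with blocks $D_1$ and $D_2$.

**Lemma 10** Let $\Sigma_g$ and $\Sigma_g^0$ satisfy Assumption 2, and put $D_g=\Sigma_g-\Sigma_g^0$. Each distance in (1) can be written as
$$d_{12}=d_{12}^0+\ell(D)+q(D,D)+T(D)+\mathrm{Rem}.$$
Here $d_{12}^0$ is the distance at $(\Sigma_1^0,\Sigma_2^0)$, and $\ell$, $q$ and $T$ depend only on that pair. Moreover:

(a) $\ell$ is linear and $q$ is bilinear, with $|\ell(D)|\le C\sqrt p\|D\|_F$ and $|q(D,D')|\le C\|D\|_F\|D'\|_F$ for all pairs of symmetric matrices;

(b) $T(D)$ is a sum of at most $C$ terms $\operatorname{tr}(R_1D_{g_1}R_2D_{g_2}R_3D_{g_3})$ with $\|R_i\|_L\le C$;

(c) $|\mathrm{Rem}|\le C(\|D\|_{S_4}^4+\|D\|_\infty\|D\|_F^2)$.

**Proof** Let $F(\tau)$ be the distance at $\Sigma_g^0+\tau D_g$, $0\le\tau\le1$. All eigenvalues stay in $[1/M,M]$. The $k$th derivative of $\Theta_g$ is $(-1)^kk!\,\Theta_g(D_g\Theta_g)^k$, and the first derivative of $\log\det\Sigma_g$ is $\operatorname{tr}(\Theta_gD_g)$. The first three distances are linear combinations of traces $\operatorname{tr}(\Lambda\Theta_g\Lambda'\Theta_{g'})$, where $\Lambda,\Lambda'$ are products of fixed powers of $\operatorname{diag}\Theta_1$ and $\operatorname{diag}\Theta_2$.

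So for $1\le k\le4$, $F^{(k)}$ is a sum of boundedly many traces. Each is built from $k$ factors $D_g$ and from matrices of bounded operator norm, using products and unnested applications of $\operatorname{diag}$. The map $\operatorname{diag}$ contracts every Schatten norm. By Hölder's inequality, a subexpression with $j$ factors $D_g$ has $S_{k/j}$ norm at most $C\|D\|_{S_k}^j$. Thus, in any dimension and using only the eigenvalue bounds,
$$|F^{(k)}(\tau)|\le C\|D\|_{S_k}^k. \tag{18}$$
This gives (a), by polarisation in the case of $q$. It also bounds the fourth-order Taylor remainder.

In $F'''(0)$ all coefficient matrices have bounded $\|\cdot\|_L$ norm. There are four kinds of terms.

1. No factor $D_g$ is inside a $\operatorname{diag}$. The term has the form in (b).
2. All three are inside one $\operatorname{diag}$. The identity $\operatorname{tr}(\operatorname{diag}(G)R)=\operatorname{tr}(G\operatorname{diag}(R))$ gives the form in (b).
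3. Some $\operatorname{diag}$ contains exactly one. That factor has operator norm at most $C\|D\|_\infty$, so the term is at most $C\|D\|_\infty\|D\|_F^2$ in absolute value.
4. One $\operatorname{diag}$ contains two and the third is outside. The term is $\operatorname{tr}(\operatorname{diag}(G)RD_gR')$, which is at most $\|G\|_{S_1}\|RD_gR'\|_\infty\le C\|D\|_F^2\|D\|_\infty$ in absolute value.

The first two kinds form $T$, and the last two go into the remainder. □

## References

Achlioptas, D. and McSherry, F. (2007). Fast computation of low-rank matrix approximations. *Journal of the ACM* **54**.

Bubeck, S., Ding, J., Eldan, R. and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* **49** 503–532.

Cai, T. T., Liang, T. and Zhou, H. H. (2015). Law of log determinant of sample covariance matrix and optimal estimation of differential entropy for high-dimensional Gaussian distributions. *Journal of Multivariate Analysis* **137** 161–172.

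Cai, T. T. and Wu, Y. (2020). Statistical and computational limits for sparse matrix detection. *The Annals of Statistics* **48** 1593–1614.

Chatterjee, S. and Dembo, A. (2016). Nonlinear large deviations. *Advances in Mathematics* **299** 396–450.

Daliri, M., Freire, J., Musco, C., Santos, A. and Zhang, H. (2024). Sampling methods for inner product sketching. *Proceedings of the VLDB Endowment* **17**.

Fan, J., Rigollet, P. and Wang, W. (2015). Estimation of functionals of sparse covariance matrices. *The Annals of Statistics* **43** 2706–2737.

Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *The Annals of Statistics* **45** 2218–2247.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *The Annals of Statistics* **28** 1302–1338.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *The Annals of Statistics* **40** 908–940.

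Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour, 1998)*. Springer.

Ravikumar, P., Wainwright, M. J., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics* **5** 935–980.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics* **43** 991–1026.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In *Probability and Statistics: Essays in Honor of David A. Freedman* 335–421. IMS.

Schott, J. R. (2007). A test for the equality of covariance matrices when the dimension is large relative to the sample sizes. *Computational Statistics & Data Analysis* **51** 6535–6542.

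Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* **12** 389–434.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications* 210–268. Cambridge University Press.

Waldorp, L. (n.d.). Testing for graph differences using the desparsified lasso in high-dimensional data. Manuscript, University of Amsterdam.

Xia, Y., Cai, T. and Cai, T. T. (2015). Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika* **102** 247–266.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *The Annals of Statistics* **13** 768–774.
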